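# The Message Size of Primal Decomposition for Aggregative Optimization over Networks with Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize a sum of convex costs coupled through an $l$-dimensional aggregate. On a fixed network, the primal decomposition of Huang and Hu solves this problem from any initial state with $O(l)$ scalars per link. We ask how many scalars are needed if the state must still converge, from any initial value, when up to $f$ links may be down at each iteration. We determine this number for every $(f+1)$-edge-connected graph, up to a factor polynomial in $f$. If the edge connectivity exceeds $2f$, then $O(l)$ scalars suffice. Otherwise the answer is $l$ times the length of the longest chain of nested cuts that failures can reduce to one common set of at most $f$ links. Thus a single failure on a ring of $N$ agents forces $Nl$ scalars per link, while a torus withstands three failures with $O(l)$. The upper bound rests on a theorem about how many spanning trees are needed so that any $f$ links are avoided by one of them.

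## I. Introduction

In aggregative optimization, each agent's cost depends on its own decision and on a sum of contributions from the whole network [1], [2]. This structure suggests that messages should be about as long as the aggregate, however many agents take part. Tracking methods achieve this, even on time-varying graphs [2], [3], by conserving a network-wide sum. They must therefore be initialized correctly, and they do not recover if that sum is corrupted [4].

Huang and Hu [1] remove the need for such an invariance. Their primal decomposition replaces the definition of the aggregate by local linear constraints on auxiliary variables, which can be enforced from any starting point. However, the auxiliary variables solve a Laplacian system, so their limit depends on the network. If a broken link is dropped, the limit moves, and an intermittent link keeps the state in motion. If the last values on the link are frozen, they remain in the limit, and the dependence on the initial state returns. We ask whether a decomposition can have one solution that is valid whichever links fail, and how large it must be.

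Existing robust methods address neighboring questions. Relaxed ADMM converges from any state under random losses, provided that every link keeps being used [5]. The self-healing methods of [6] recover from arbitrary states at the cost of a drifting internal variable. Lower bounds on the information exchanged at equilibrium appear in the theory of message spaces [7], silent stabilization [8] and proof labeling [9], and labels that survive erasure at nodes are studied in [10]. To our knowledge, the message size needed under link failures has not been determined for given graphs.

Our contributions are expressed through a graph parameter $r_f$, the *chain number*:

a) We show that, for fixed $f$, the least number of spanning trees such that any $f$ links are avoided by one of them is $\Theta(r_f)$.

b) From these trees we build a primal decomposition and a time-invariant algorithm for general nonsmooth convex costs. It exchanges $O(f^4lr_f)$ scalars per link.

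c) We prove that, when $r_f\ge2$, every algorithm in a broad nonlinear class needs $lr_f/f$ scalars on some link. A corresponding memory bound holds even if all agents are told which links are down.

Result a) is immediate from tree packing [11], [12] at edge connectivity $2f+1$, and its case $f=1$ is a small extension of an argument of Jaeger [13]. Related cut colorings are studied in [14] and [15, Sec. 6]. The new range is connectivity between $f+1$ and $2f$, where bounded covers exist for some graphs and not for others. We borrow the averaging over packed trees from [16], a sampling argument from [17], and coloring by degeneracy from [18]. The proof of c) uses the splicing argument familiar from [7], [9].

*Basic Notations:* For a set $S$ of nodes, $\partial S$ is the set of links with exactly one end in $S$. It is a *cut* if $S$ is nonempty and proper. For a convex function $g$, we write $\partial g$ for its subdifferential and $g^*$ for its conjugate. The indicator function of a set $\mathcal X$ is $\iota_{\mathcal X}$, and $\triangle$ denotes symmetric difference. Constants in $O(\cdot)$ are absolute.

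## II. Problem Formulation and Preliminaries

### A. Cooperative Optimization with Link Failures

The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, solve the problem of [1]:

$$
\min_{x_i\in\mathcal X_i,\ i\in\mathcal N}\ \sum_{i}J_i\Big(x_i,\sum_{j\ne i}A_jx_j\Big)\quad\text{subject to}\quad\sum_iA_ix_i\le c. \tag{1}
$$

Here $\mathcal X_i\subseteq\mathbb R^{n_i}$ and $A_i\in\mathbb R^{l\times n_i}$. The data $(J_i,\mathcal X_i,A_i)$ are known only to agent $i$. Define

$$
g_i(x_i,z):=J_i(x_i,z-A_ix_i)+\iota_{\mathcal X_i}(x_i)+\iota_{\{z\le c\}}(z).
$$

**Assumption 1** (Convexity). Each $J_i$ is closed, proper and jointly convex, and each $\mathcal X_i$ is closed and convex.

**Assumption 2** (KKT Point). There exist $x_i$ and $q_i\in\mathbb R^l$, $i\in\mathcal N$, such that

$$
(-A_i^\top p,\ q_i)\in\partial g_i(x_i,z)\ \ \forall i,\qquad z=\sum_jA_jx_j,\qquad p=\sum_jq_j. \tag{2}
$$

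Adding the subgradient inequalities shows that any $x$ satisfying (2) minimizes (1). Conversely, Assumption 2 holds if (1) has a minimizer and the usual relative interior condition is met [19, Thm. 23.8].

The agents communicate over an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$. Fix $f\ge1$. At iteration $k$, an arbitrary set $F^{(k)}$ of at most $f$ links is down in both directions. A link may stay down forever, so the following assumption is necessary.

**Assumption 3** (Connectivity). The edge connectivity $\lambda$ of $\mathcal G$ is at least $f+1$.

### B. Resilient Algorithms and the Chain Number

In an *algorithm*, agent $i$ holds a state $\xi_i\in\mathbb R^{d_i}$. At each iteration it sends every neighbor a vector computed from its state and data. It then computes a new state from its state, its data and the messages that arrive, whose senders it knows. Its decision $x_i$ is a function of its state and data.

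These rules are time-invariant, but may be designed with full knowledge of $\mathcal G$, $f$, $l$ and $c$. The dimension $d_i$ depends on the data only through $n_i$, and message lengths do not depend on the data. The *width* $w_e$ of a link $e$ is the total length of its two messages.

One real number can encode a whole vector by interleaving digits, so a lower bound requires some regularity. We impose it only on the test problems

$$
A_i=I_l,\quad \mathcal X_i=\mathbb R^l,\quad c=0,\quad J_i=\tfrac12\|x_i-\theta_i\|^2, \tag{3}
$$

where each $\theta_i$ has positive entries. The minimizer is $x_i=\theta_i-\bar\theta$, with $\bar\theta=\frac1N\sum_j\theta_j$.

**Definition 1.** An algorithm is *$f$-resilient* if:

1. For every problem satisfying Assumptions 1 and 2, every initial state and every failure sequence, the state converges and the decisions converge to a minimizer.
2. On the problems (3), its rules are continuous and semialgebraic in the state, the messages and $\theta_i$.

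Let $w^\star$ be the least value of $\max_ew_e$ over all $f$-resilient algorithms.

Condition 2 allows affine updates, projections onto polyhedra and proximal steps of convex quadratics.

**Definition 2.** A *chain of length $r$ with gate* $C\subseteq\mathcal E$ is a sequence

$$
\varnothing\ne S_1\subsetneq\dots\subsetneq S_r=\mathcal N,\qquad |\partial S_j\setminus C|\le f\ \ \text{for all } j. \tag{4}
$$

The *chain number* $r_f$ is the greatest length of a chain whose gate has at most $f$ links.

For each $j$, some admissible failure leaves the gate as the only connection between $S_j$ and the other agents. Note that $r_f\ge2$ exactly when some cut has at most $2f$ links, that is, when $\lambda\le2f$.

### C. Tree Packings and Projections

We use two known results. The first follows by doubling every edge and applying the theorem of Tutte and Nash-Williams [11], [12].

**Lemma 1.** A $k$-edge-connected multigraph has $k$ spanning trees, not necessarily distinct, such that each edge lies in at most two of them.

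**Lemma 2** ([20]). Let finitely many closed convex subsets of a Euclidean space have a common point. Every sequence generated by projecting onto these sets, in any order, converges. Its limit lies in each set that is used infinitely often.

## III. Resilient Algorithm Using Primal Decomposition

### A. Covering Failures by Spanning Trees

An *$f$-cover* is a family $\mathcal T$ of spanning trees of $\mathcal G$ such that every set of at most $f$ links is disjoint from some member. The *load* $m_e$ of a link is the number of members that contain it.

**Theorem 1.** Under Assumption 3, every $f$-cover has at least $(r_f-1)/f$ members. There is an $f$-cover with $O(f^5r_f)$ members and loads $O(f^4r_f)$, and it can be constructed in polynomial time. For $f=1$, there is one with at most $3r_1+1$ members.

*Proof.* See Appendix A. ∎

Theorem 1 also characterizes when the links can be colored with boundedly many colors so that every cut receives at least $f+1$ of them. Given a cover, color each link by the set of trees containing it. A cut with at most $f$ colors would then be avoided by some spanning tree, which is impossible. Given a coloring, choose a spanning tree avoiding each set of $f$ colors. Hence, for fixed $f$, such colorings exist on a class of $(f+1)$-edge-connected graphs if and only if $r_f$ is bounded on that class.

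### B. Primal Decomposition of the Problem

Fix an $f$-cover $\mathcal T$ and root its trees at agent 1. Suppose that agent $i$ has an input $u_i\in\mathbb R^d$ and an estimate $a_i$ of $\sum_ju_j$. For each $T\in\mathcal T$, it keeps an auxiliary variable $y_i^T$, with the convention $y_1^T=0$, and an estimate $y_{ji}^T$ of $y_j^T$ for each child $j$. It also keeps a copy $a_{ie}$ of $a_i$ for each incident link $e$ with $m_e\ge1$. Its local constraints are

$$
Nu_i-a_i=y_i^T-\sum_{j\text{ child of }i\text{ in }T}y_{ji}^T\quad(T\in\mathcal T),\qquad a_{ie}=a_i. \tag{5}
$$

Take $u_i=A_ix_i$ and $a_i=A_ix_i+\sigma_i$, where $\sigma_i$ estimates the aggregate of the other agents. Then the first equation is the balance constraint of [1], with the directed Laplacian of $T$ as weight matrix. We impose it for all trees simultaneously.

A link $e=\{i,j\}$ with $m_e\ge1$ requires $a_{ie}=a_{je}$. For each tree containing $e$, it also requires the child's auxiliary variable to equal the parent's estimate of it. We stack these requirements as

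$$
\omega_{ie}=\omega_{je}, \tag{6}
$$

where $\omega_{ie}$ has $d(m_e+1)$ entries. Different links involve disjoint variables, and links of load zero are not used.

**Lemma 3.** For all inputs, (5) and (6) can be satisfied at every agent and every link, with $a_i=\sum_ju_j$. Conversely, if (5) holds at every agent and (6) holds on all but at most $f$ links, then $a_i=\sum_ju_j$ for every $i$.

*Proof.* Let $a=\sum_ju_j$. Take $y_i^T$ to be the sum of $Nu_j-a$ over the subtree rooted at $i$, which is zero for $i=1$, and make all copies exact. This proves the first statement.

For the second, choose $T\in\mathcal T$ on whose links (6) holds. Then all $a_i$ have a common value $a$. Summing the balance equations of $T$ gives $N\sum_iu_i-Na=0$. ∎

### C. Projections and Distributed Algorithm

Multipliers attached to (6) would again depend on which links work. We avoid them by writing the entire KKT system as a convex feasibility problem, using the Fenchel–Young gap in the spirit of [21].

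The state of agent $i$ consists of $x_i,v_i\in\mathbb R^{n_i}$, of $z_i,p_i,q_i\in\mathbb R^l$, of a scalar $t_i$, and of the vectors $\omega_{ie}$. We apply the decomposition with $d=2l+1$ and

$$
u_i=(A_ix_i,\ q_i,\ t_i),\qquad a_i=(z_i,\ p_i,\ 0).
$$

Agent $i$ has a linear subspace $\mathcal K_i$ and a closed convex set $\mathcal D_i$:

$$
\begin{aligned}
\mathcal K_i&:=\{\xi_i\mid \text{(5) holds and } v_i=-A_i^\top p_i\},\\
\mathcal D_i&:=\{\xi_i\mid g_i(x_i,z_i)+g_i^*(v_i,q_i)\le t_i\}.
\end{aligned}
$$

**Algorithm 1.** Start from any state. At each iteration, every agent $i$ does the following:

1. Send $\omega_{ie}$ over each incident link $e=\{i,j\}$. If $\omega_{je}$ arrives, replace $\omega_{ie}$ by $(\omega_{ie}+\omega_{je})/2$.
2. Project $\xi_i$ onto $\mathcal K_i$.
3. Project $\xi_i$ onto $\mathcal D_i$.

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 is $f$-resilient, with $w_e\le2(2l+1)(m_e+1)$. It converges to a minimizer under every failure sequence in which all but at most $f$ links work infinitely often.

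*Proof.* Averaging on a link is the projection onto the subspace (6). So the algorithm is a sequence of projections onto these subspaces, onto $\prod_i\mathcal K_i$ and onto $\prod_i\mathcal D_i$.

These sets have a common point. Take a solution of (2), and put $z_i=z$, $p_i=p$, $v_i=-A_i^\top p$ and

$$
t_i=g_i(x_i,z)+g_i^*(v_i,q_i)=-p^\top A_ix_i+q_i^\top z .
$$

Then $\sum_it_i=0$, and Lemma 3 supplies the remaining variables.

By Lemma 2, the state converges. Its limit lies in every $\mathcal K_i\cap\mathcal D_i$ and satisfies (6) on all but at most $f$ links. By Lemma 3, the limit has $z_i=z:=\sum_jA_jx_j$, $p_i=p:=\sum_jq_j$ and $\sum_jt_j=0$. The Fenchel–Young inequality now gives

$$
0=\sum_it_i\ge\sum_i\big(g_i(x_i,z)+g_i^*(v_i,q_i)\big)\ge\sum_i\big(-p^\top A_ix_i+q_i^\top z\big)=0 .
$$

Equality therefore holds for each $i$, which is (2). If $|F^{(k)}|\le f$ for all $k$, then at most $f$ links are eventually always down. This proves condition 1 of Definition 1.

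On the problems (3), $\mathcal D_i$ is given by $z_i\le0$, $q_i\ge0$ and

$$
\tfrac12\|x_i-\theta_i\|^2+\tfrac12\|v_i+\theta_i\|^2\le t_i+\tfrac12\|\theta_i\|^2 .
$$

This is a translate of a fixed closed convex semialgebraic set by a vector polynomial in $\theta_i$. Its projection is thus continuous and semialgebraic. The other steps are linear, so condition 2 holds. ∎

### D. Optimality of the Message Size

Consider the moment at which the algorithm has settled. The messages on a gate cannot depend on which cut of the chain will be severed next. They must therefore determine the sum of the data over every set of the chain.

**Theorem 3.** Let $C$, of any size, be the gate of a chain of length $r\ge2$. Let $V(C)$ be the set of endpoints of its links. Every $f$-resilient algorithm satisfies

$$
\sum_{e\in C}w_e\ge lr, \tag{7}
$$

and, on the problems (3),

$$
\sum_{i\in V(C)}(d_i+l)\ge lr. \tag{8}
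$$

Inequality (8) remains true if the rules may also depend on the current failure set and on a common *mode*. Here the mode belongs to a finite set, starts anywhere, is updated from its previous value and the failure set alone, and need not converge.

*Proof.* See Appendix B. ∎

The last statement covers periodic clocks, time-outs and weights that are recomputed after each failure. The proof uses only constant failure sequences and one recurrent sequence. Combining the preceding results answers our question.

**Theorem 4.** Let Assumption 3 hold.

1. If $\lambda\le2f$, then
$$
\frac{l\,r_f}{f}\le w^\star\le O(f^4\,l\,r_f).
$$
2. If $\lambda\ge2f+1$ and $h=\lfloor\lambda/(2f+1)\rfloor$, then
$$
\max\Big\{1,\frac{2l}{\lambda}\Big\}\le w^\star\le8\Big\lceil\frac{2l+1}{h}\Big\rceil .
$$

In particular, for fixed $f$ and $l$, a class of networks admits messages of bounded length if and only if its chain numbers are bounded.

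*Proof.* Part 1 follows from Theorems 1–3. For the lower bound in part 2, apply (7) to a chain $S_1\subsetneq\mathcal N$ whose gate is a minimum cut $\partial S_1$, and note that $w^\star$ is an integer.

For the upper bound, take the $\lambda$ trees of Lemma 1 and form $h$ disjoint groups of $2f+1$ trees. Each group is an $f$-cover, because $f$ links meet at most $2f$ trees. Divide the $2l+1$ coordinates of $u_i$ among the groups, with at most $b=\lceil(2l+1)/h\rceil$ in each. Lemma 3 holds coordinate by coordinate, so the proof of Theorem 2 is unchanged. Each link lies in at most two trees and carries at most $2b$ scalars per tree in each direction. ∎

## IV. Commodity Distribution over Several Networks

In the commodity distribution problem of [1], the agents are branches of a company and $l$ is the number of markets. Problem (3) is a simple model of this kind, with preferred deliveries $\theta_i$ and a capacity limit in each market. We evaluate Theorem 4 on four communication networks.

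*Ring, $f=1$.* Take $C=\{\{N,1\}\}$ and $S_j=\{1,\dots,j\}$. This gives $r_1=N$. By (7) and symmetry, every link must carry at least $Nl$ scalars, which is the length of the entire list $(\theta_1,\dots,\theta_N)$. Tolerating one failure removes the whole communication advantage of the aggregative structure.

*Ring of cliques, any $f$.* Arrange $n\ge3$ cliques of size $2f+1$ in a cycle, and join consecutive cliques by $f$ links. A cut either splits a clique or crosses the cycle at least twice, so $\lambda=2f$. With one bundle of $f$ links as gate, we get $r_f\ge n$. Thus $w^\star\ge lN/(f(2f+1))$, and $2f+1$ is the least connectivity that guarantees short messages.

*Ring with second neighbors, $f=3$.* Join $i$ to $i\pm1$ and $i\pm2$ modulo $N\ge5$. Every gap between consecutive agents is spanned by three links. Using the three links over one gap as gate gives $r_3=N$, so $w^\star=\Theta(Nl)$.

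*Torus, $f=3$.* Consider the $n\times n$ torus with $n\ge4$. A row or column that meets both sides of a cut contributes at least two links to it. A cut with at most six links therefore splits at most three rows and columns in total. Some row and some column are not split, so all unsplit rows and columns lie on one side. The other side lies in the intersections of split rows with split columns, and has at most two nodes. Every set in (4) then has size $1$, $2$, $N-2$, $N-1$ or $N$. Hence $r_3\le5$ and $w^\star=\Theta(l)$.

The last two networks are both 4-regular and 4-edge-connected, yet their optimal message sizes differ by a factor of order $N$.

## V. Conclusions and Future Directions

For a fixed number of link failures, we have determined on every admissible graph the order of the message size needed for aggregative optimization without initialization. Long chains of small cuts are the only obstruction to scalability, and primal decomposition over a tree cover attains the optimal order.

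Several questions remain. Our bounds differ by a polynomial in $f$, and the constants in Theorem 1 are large when $f\ge2$. We have proved no convergence rate for Algorithm 1. Finally, the lower bounds use convergence of the real-valued state. They do not apply to algorithms that recompute the aggregate forever or let their state drift.

## Appendix

### A. Proof of Theorem 1

Write $r=r_f$.

**Lower bound.** Take a chain of length $r$ with $|C|\le f$. For each $j<r$, some member $T$ of the cover avoids $\partial S_j\setminus C$. Then $S_j$ is a union of components of $T-C$, and there are at most $f+1$ components. A strictly increasing sequence of nonempty proper unions of them has at most $f$ terms. So one tree serves at most $f$ of the $r-1$ indices.

**Upper bound.** Steps 1–5 treat a fixed spanning tree $T$ and the failure sets that meet it in exactly one link. Step 6 reduces the general case to this one.

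*Step 1: Lists of chords.* Call the links outside $T$ *chords*. For $e\in T$, the two components of $T-e$ are its *sides*. Let $\Gamma(e)$ be the set of chords joining them. Assumption 3 gives $|\Gamma(e)|\ge f$.

Root $T$, and arrange the agents on a circle in depth-first preorder. Every side is a proper arc of the circle and so has a linear order. For a side $U$ of $e$, let $L(U)$ list the chords of $\Gamma(e)$ in the order of their endpoints in $U$. Break ties by a fixed numbering of the chords. The *fringe* of $U$ consists of the first $f$ and the last $f$ entries of $L(U)$.

We need the following property:

> (B) If a link $e'\in T$ lies within the side $U$ of $e$, then $\Gamma(e)\cap\Gamma(e')$ is a block of consecutive entries of $L(U)$.

Indeed, the side $U'$ of $e'$ that does not contain $e$ is a subarc of $U$. A chord of $\Gamma(e)$ belongs to $\Gamma(e')$ exactly when its endpoint in $U$ lies in $U'$.

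*Step 2: The chords can be colored with $\chi=288f$ colors so that the chords in each fringe have distinct colors.*

Let $Z$ be any set of chords, and let $X$ be the set of their endpoints. If the sublist of $L(U)$ formed by the chords of $Z$ is nonempty, then $U\cap X$ is a nonempty proper subset of $X$. This subset determines both the entries of the sublist and their order.

For the sides not containing the root, the sets $U\cap X$ are pairwise nested or disjoint. At most $2|X|$ distinct nonempty sets arise in this way, and the other sides give their complements. Hence $Z$ induces at most $4|X|\le8|Z|$ distinct nonempty sublists.

Call a pair of chords *extreme for $Z$* if it consists of the first two, the last two, or the first and last entries of such a sublist. There are at most $24|Z|$ extreme pairs.

Say that two chords *conflict* if they lie in a common fringe. Suppose that a set $Z$ of $n\ge1$ chords contains $M$ conflicting pairs. Form $Z'\subseteq Z$ by keeping each chord independently with probability $\rho=1/(2f)$. Fix a conflicting pair and a fringe containing it. The pair is extreme for $Z'$ whenever both of its chords are kept and no other chord of that fringe is kept. This event has probability at least $\rho^2(1-\rho)^{2f-2}>\rho^2/3$.

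Taking expectations gives $M<72n/\rho=144fn$. Every nonempty $Z$ therefore contains a chord with fewer than $288f$ conflicts in $Z$. Remove such chords one at a time, and color greedily in the reverse order.

*Step 3: Four colors repair one failed tree link.* For a quadruple $P$ of colors, with repetitions allowed, call a chord *selected* if its color occurs in $P$. Let $H_P$ consist of $T$ and the selected chords.

Call $e\in T$ *good for $P$* if, for both sides $U$ of $e$:

- $L(U)$ contains a selected chord; and
- at most $f-1$ entries in total lie before its first selected entry or after its last.

We claim that if $|F|\le f$ and $F\cap T=\{e\}$, then there is a $P$ such that $e$ is good for $P$ and $F\cap H_P=\{e\}$.

Call a color *spoiled* if some chord of $F$ has it. At most $f-1$ colors are spoiled. For each side $U$ of $e$, the first $f$ entries of $L(U)$ have distinct colors, so one of them is unspoiled. The same is true of the last $f$ entries.

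Consequently, the entries before the first unspoiled entry or after the last one all lie in the fringe. Their colors are distinct and spoiled, so there are at most $f-1$ of them. Let $P$ consist of the colors of the first and last unspoiled entries of the two lists. This proves the claim.

*Step 4: Good links fall into small classes.* Fix $P$. Put two good links $e,e'$ in the same *class* if $\Gamma(e)$ and $\Gamma(e')$ contain the same selected chords. We claim that each class has at most $r$ members.

Consider a class with $K\ge2$ members. They share a selected chord, so they all lie on the tree path between its endpoints. Number them $e_1,\dots,e_K$ along this path. Deleting them from $T$ leaves components $V_0,\dots,V_K$, where $e_j$ joins $V_{j-1}$ to $V_j$.

For $\alpha\ne\beta$, let $U$ be the side of $e_\alpha$ containing $e_\beta$. By (B), the set $\Gamma(e_\alpha)\cap\Gamma(e_\beta)$ is a block of $L(U)$, and it contains all the selected entries. Since $e_\alpha$ is good,

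$$
|\Gamma(e_\alpha)\setminus\Gamma(e_\beta)|\le f-1. \tag{9}
$$

Define

$$
S_j=V_1\cup\dots\cup V_j\ \ (1\le j<K),\qquad S_K=\mathcal N,\qquad C=\{e_1\}\cup\big(\Gamma(e_1)\setminus\Gamma(e_K)\big).
$$

By (9), $|C|\le f$. For $j<K$,

$$
\partial S_j=\{e_1,e_{j+1}\}\cup\big(\Gamma(e_1)\triangle\Gamma(e_{j+1})\big).
$$

A chord in $\Gamma(e_1)\cap\Gamma(e_K)$ joins $V_0$ to $V_K$, so it belongs to $\Gamma(e_{j+1})$. Thus $\Gamma(e_1)\setminus\Gamma(e_{j+1})\subseteq C$, and

$$
\partial S_j\setminus C\subseteq\{e_{j+1}\}\cup\big(\Gamma(e_{j+1})\setminus\Gamma(e_1)\big).
$$

By (9), the right side has at most $f$ links. We have found a chain of length $K$ with $|C|\le f$, so $K\le r$.

*Step 5: There are at most $3r$ spanning trees of $H_P$ such that every good link is avoided by one of them.*

Partition the good links into at most $r$ sets, each containing at most one link from each class. Let $Y$ be one of these sets.

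A cut of $H_P$ cannot consist of one link of $Y$, because good links have selected chords. It cannot consist of two links $e,e'\in Y$ either. Such a cut would be the boundary of the middle component of $T-e-e'$. Then $\Gamma(e)\triangle\Gamma(e')$ would contain no selected chord, and $e,e'$ would be in the same class.

Contracting all links of $H_P$ outside $Y$ therefore leaves a single node or a 3-edge-connected multigraph. By Lemma 1, it has three spanning trees with no link common to all three. Adding a spanning tree of each contracted piece turns them into spanning trees of $H_P$. Each link of $Y$ is avoided by one of them.

*Step 6: The cover.* Take $f+1$ *base trees* from Lemma 1. Let $\mathcal T$ consist of these trees and, for each base tree and each quadruple $P$, the trees of Step 5.

Let $|F|\le f$. The base trees have at most $2f<2(f+1)$ incidences with $F$, so some base tree $T$ contains at most one link of $F$. If it contains none, it avoids $F$. Otherwise Step 3 gives a $P$ for which $F\cap H_P$ is a single good link, and Step 5 gives a member of $\mathcal T$ that avoids $F$. Hence $\mathcal T$ is an $f$-cover, and

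$$
|\mathcal T|\le(f+1)(1+3r\chi^4)=O(f^5r).
$$

A link belongs to at most two base trees. For every other base tree it is a chord, selected by at most $4\chi^3$ quadruples. Its load is therefore at most

$$
2(1+3r\chi^4)+12(f+1)r\chi^3=O(f^4r).
$$

Tree packing and the greedy coloring take polynomial time. The value of $r$ is not needed, since Step 5 can use the size of the largest class instead.

Finally, let $f=1$. Take any one spanning tree $T$ and select all chords. Every link of $T$ is then good. The tree $T$ avoids every chord, and Steps 4 and 5 give at most $3r$ further trees that deal with the links of $T$. ∎

### B. Proof of Theorem 3

We work with the problems (3), whose parameter $\theta$ ranges over the open positive orthant $\Theta\subset\mathbb R^{Nl}$. They satisfy Assumption 1. They also satisfy Assumption 2, with $z=0$, $p=\bar\theta$ and $q_i=\bar\theta/N$.

**Proof of (7).** Let $\Psi_F(\xi,\theta)$ be the update of the joint state when the links in $F$ are down. Run the algorithm on a sequence in which every admissible $F$ occurs infinitely often. The state converges, and by continuity its limit is fixed by every $\Psi_F$. Thus the semialgebraic set

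$$
\{(\theta,\xi)\mid\Psi_F(\xi,\theta)=\xi\ \text{ whenever }|F|\le f\}
$$

projects onto $\Theta$. By semialgebraic choice and cell decomposition [22, Chs. 3 and 6], it contains the graph of a continuous map $\theta\mapsto\xi(\theta)$ on some open ball $B\subset\Theta$.

Let $\mu(\theta)$ collect the messages sent over $C$, in both directions, at the state $\xi(\theta)$. We claim that

$$
\mu(\theta)=\mu(\theta')\ \Longrightarrow\ \sum_{i\in S_j}\theta_i=\sum_{i\in S_j}\theta_i'\quad(1\le j\le r). \tag{10}
$$

Fix $j<r$, and put $S=S_j$ and $F=\partial S\setminus C$. Form $(\theta'',\xi'')$ by giving the agents in $S$ their data and states from $(\theta,\xi(\theta))$, and the other agents theirs from $(\theta',\xi(\theta'))$.

With $F$ down, all messages between $S$ and its complement pass through $C$, where the two configurations agree. Every agent therefore receives exactly what it receives, with $F$ down, in the configuration from which it was taken. Hence $\Psi_F(\xi'',\theta'')=\xi''$.

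Apply resilience to the constant failure sequence $F$, starting from each of the three states. Their decisions must be the minimizers for $\theta$, $\theta'$ and $\theta''$, respectively. An agent in $S$ has the same data and decision for $\theta$ and $\theta''$, so $\bar\theta''=\bar\theta$. An agent outside $S$ similarly gives $\bar\theta''=\bar\theta'$.

The second equality is (10) for $j$. The two together give (10) for $S_r=\mathcal N$, because $r\ge2$ ensures that some $j<r$ exists.

The sets $S_j$ are nonempty and strictly increasing, so the linear map $\theta\mapsto(\sum_{i\in S_j}\theta_i)_{j\le r}$ has rank $lr$. Choose an affine subspace of dimension $lr$, through the center of $B$, on which this map is injective. By (10), $\mu$ is continuous and injective on the intersection of that subspace with $B$. By invariance of domain, $\mu$ has at least $lr$ coordinates, which is (7).

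**Proof of (8).** We treat the model with modes, which includes the original one. Consider the directed graph of possible mode transitions, and let $Q$ be a strongly connected component with no outgoing transition. Starting in $Q$, choose a failure sequence in which every pair of a mode in $Q$ and an admissible $F$ occurs infinitely often. The limiting state is fixed by the updates of all these pairs. As before, such a state $\xi(\theta)$ can be chosen continuously on a ball.

Now let $\mu(\theta)$ collect the states and the vectors $\theta_i$ of the agents in $V(C)$. If $\mu(\theta)=\mu(\theta')$, the messages over $C$ agree for every mode and failure set.

Splice the two configurations as above. Run all three from the same mode in $Q$, with $F=\partial S_j\setminus C$ permanently down. The modes evolve identically and remain in $Q$, so the three states stay fixed. Each agent produces the same sequence of decisions in the spliced run as in the run from which it was taken. Comparing limits proves (10) again. Invariance of domain then shows that $\mu$ has at least $lr$ coordinates, which is (8). ∎
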